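\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\eps}{\varepsilon}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\begin{document}

\title{Onset of the Curse of Dimensionality in Pivot-based Indexes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We find the dimension at which the curse of dimensionality sets in for pivot-based indexes, and how far it recedes when $m$ pivots may be used jointly to discard a point.

The dataset consists of $n$ random points on the sphere in $\mathbb{R}^d$, with $\log n=O(d)$. The pivots may depend on the data in any way, and the cost of a nearest neighbour query is the number of distance computations. For every $m$ we determine the optimal cost to within a factor $d^4$.

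For the triangle inequality ($m=1$) the threshold is $n=\varphi^{d/2}$, where $\varphi$ is the golden ratio. As the dimension decreases towards it, the optimal cost is asymptotically $n$, then $n/2$, $n/3$, $n/4$ and $n/5$. Past the threshold it is $n^{\gamma+o(1)}$ with an explicit $\gamma<1$. When the dimension is superlogarithmic and subpolynomial in $n$, the optimal cost is $n^{\min(1,m_*/m)+o(1)}$, where $m_*=d\ln(d/\ln n)/(4\ln n)$.
\end{abstract}

%----------------------------------------------------------------
\section{Introduction}
A pivot-based index stores the distances from the datapoints to some reference points, and uses the triangle inequality to discard datapoints without comparing them to the query. In low dimension very few distance computations remain \cite{vidal,farago}. On the other hand, Volnyansky and Pestov \cite{vp} showed that if the dimension $d$ is superlogarithmic and subpolynomial in the size $n$ of a random dataset, then no choice of pivots does much better than the linear scan.

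Their theorem does not say where the change occurs. It also raises the question of what exactly is failing. On a sphere in $\mathbb{R}^d$, the distances to $d$ generic pivots determine the query centre, so the index is not short of information. It fails because it consults the pivots one at a time. We therefore ask: {\em if an index may reason with $m$ pivots at a time, at what dimension does the curse begin, and what does the best index cost on either side?}

We answer this for the uniform distribution on the sphere, in the cost model of \cite{vp}. As in that paper, we combine concentration of measure (Sect.~\ref{s:conc}) with statistical learning theory (Sect.~\ref{s:vc}). The estimates become sharp once concentration is applied to the plane spanned by the query centre and a datapoint, instead of to each point separately. To find the leading constant on the linear side of the threshold, we also study the small clusters of a random dataset (Sect.~\ref{s:clusters}).

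The outcome (Sect.~\ref{s:main}) is a single formula for the optimal cost, valid for all $m$. For ordinary pivot tables it places the onset of the curse at
\[d=2\log_\varphi n\approx 2.88\log_2 n,\qquad \varphi=(1+\sqrt5)/2.\]
Below this dimension random pivots achieve the optimal exponent. Above it, careful selection of pivots gains a factor of $5,4,3,2$ or $1$ over the linear scan, according to the dimension. In the range of dimensions studied in \cite{vp}, the exponent drops below $1$ when $m$ passes $d\ln(d/\ln n)/(4\ln n)$.

%----------------------------------------------------------------
\section{Spheres, measures, and datasets}
The domain $\Omega$ is the unit sphere of $\mathbb{R}^d$, with the geodesic distance $\rho(x,y)=\arccos\ip xy$ and the invariant probability measure $\mu$. The dataset $X=\{x_1,\dots,x_n\}$ is an i.i.d.\ sample from $\mu$. The query centre $q$ is drawn from $\mu$ independently of $X$, and the radius of the query is
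\[r(q)=\min_{x\in X}\rho(q,x).\]

Throughout, $n=n_d$ and
\begin{equation}\label{eq:range}
d\to\infty,\qquad n\to\infty,\qquad \ln n=O(d).
\end{equation}
This covers both logarithmic and superlogarithmic dimension. Inequalities are asserted for all sufficiently large $d$. A statement about $X$ holds {\em with high probability} (w.h.p.) if its probability tends to $1$.

We will use the notation
\[N(b)=n(1-b^2)^{d/2},\qquad a=\sqrt{1-n^{-2/d}},\]
so that $N(a)=1$. Roughly, $N(b)$ is the number of datapoints with $\ip qx\ge b$, and $a$ is the typical value of $\cos r(q)$. By \eqref{eq:range}, $n^{2/d}$ is bounded, so $a$ is bounded away from $1$. Also $a\sqrt d\to\infty$, because $a^2\ge n^{-2/d}\cdot 2\ln n/d$.

%----------------------------------------------------------------
\section{Pivot-based indexing of order $m$}
\begin{definition}
For a finite nonempty set $S\subset\Omega$, let $\rho_S(q,x)$ be the minimum of $\rho(q',x')$ over all $q',x'\in\Omega$ such that $\rho(q',p)=\rho(q,p)$ and $\rho(x',p)=\rho(x,p)$ for every $p\in S$.
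\end{definition}

Thus $\rho_S(q,x)$ is the best lower bound on $\rho(q,x)$ that can be deduced from the distances to $S$. Write $v^\perp$ for the component of a vector $v$ orthogonal to the span of $S$. The distances to $S$ determine the projections of $q$ and $x$ on this span, and leave the directions of $q^\perp$ and $x^\perp$ free. Hence
\begin{equation}\label{eq:rhoS}
\cos\rho_S(q,x)=\ip qx-\ip{q^\perp}{x^\perp}+\|q^\perp\|\,\|x^\perp\|.
\end{equation}
Bounds of this form appear in \cite{connor17,thordsen}. For $S=\{p\}$ we recover the usual pivot bound,
\[\rho_S(q,x)=|\rho(q,p)-\rho(x,p)|.\]

\begin{definition}
An {\em index of order $m$} is given by a finite set $P\subset\Omega$ of pivots. For a query centre $q$, it {\em discards} the set $C_q(P)$ of all $x\in X$ such that $\rho_S(q,x)>r(q)$ for some $S\subset P$ with $1\le|S|\le m$. We put
\[\cost_m(P)=|P|+\int|X\setminus C_q(P)|\,d\mu(q),\qquad \opt_m(X)=\inf_P\cost_m(P).\]
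\end{definition}

The infimum is taken after $X$ is drawn, so it accounts for every method of pivot selection. The radius need not be known in advance: it is enough to examine the datapoints in increasing order of their lower bounds, and to stop when the bound exceeds the best distance found.

\begin{remark}
Order $1$ is the scheme of \cite{vp}. The Ptolemaic inequality \cite{hetland09} and Hilbert exclusion \cite{connor16} use two pivots at a time, and the simplex bound \cite{connor17} uses any prescribed number $m$. By the definition of $\rho_S$, a lower bound on $\opt_m$ applies to every valid rule that uses $m$ pivots at a time, whether the rule is written for the geodesic or for the Euclidean distance.
\end{remark}

Some schemes choose their pivots during the search. To cover them we define, for order $1$, the {\em adaptive cost}
\[\cost^{\rm ad}(P)=\int\min_{P'\subset P}\big(|P'|+|X\setminus C_q(P')|\big)\,d\mu(q)\ \le\ \cost_1(P).\]
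For $P=X$ the integrand is, up to an additive $1$, the domination number introduced by Hetland \cite{hetland20}. It bounds from below the cost of AESA \cite{vidal} under any rule for choosing the next pivot.

Our analysis starts by turning the act of discarding into a question about the angle between subspaces.

\begin{lemma}\label{l:plane}
Let $b=\ip qx\in(-1,1)$, let $t\in(-1,1)$, and put $\theta=(t-b)/(1-b)$.
\begin{enumerate}
\item[(i)] If $\|(q-x)^\perp\|^2<\theta\|q-x\|^2$, then $\cos\rho_S(q,x)<t$.
\item[(ii)] If $\cos\rho_S(q,x)<t$, then the plane spanned by $q$ and $x$ contains a unit vector $v$ with $\|v^\perp\|^2<\theta$.
\end{enumerate}
\end{lemma}
\begin{proof}
For $z>0$ put $w_z=zq-z^{-1}x$. By \eqref{eq:rhoS},
\[\inf_{z>0}\|w_z^\perp\|^2=2(\cos\rho_S(q,x)-b).\]
So $\cos\rho_S(q,x)<t$ if and only if $\|w_z^\perp\|^2<2(1-b)\theta$ for some $z$. Both claims follow, since $\|w_z\|^2\ge2(1-b)$ with equality at $z=1$.
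\end{proof}

Note that $(t-b)/(1-b)$ is a decreasing function of $b$.

%----------------------------------------------------------------
\section{Concentration of measure for caps and planes}\label{s:conc}
A cap $\{x:\ip xp\ge t\}$ has measure
\[\sigma(t)=c_d\int_t^1(1-u^2)^{(d-3)/2}\,du,\qquad c_d\sim\sqrt{d/2\pi}.\]
For $0\le t<1$ we have the standard estimates
\begin{equation}\label{eq:cap}
\frac{(1-t^2)^{d/2}}{3\sqrt d}\le\sigma(t)\le(1-t^2)^{(d-1)/2}\min\Big\{1,\frac1{t\sqrt d}\Big\}.
\end{equation}
Two of them come from inserting $u\le1\le u/t$ into the integral, and the third from the substitution $u^2=t^2+(1-t^2)y^2$.

The next lemma bounds the chance that given pivots separate a random pair of points.

\begin{lemma}\label{l:prob}
Let $1\le|S|\le m<d/2$ and $1/d\le\theta\le1$. Let $b\in(-1,1)$ satisfy $(a-b)/(1-b)\le\theta$. Then for independent $q,x\sim\mu$,
\[\Pr\big[\cos\rho_S(q,x)<a\ \big|\ \ip qx=b\big]\le d^{3m}\theta^{d/2}.\]
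\end{lemma}
\begin{proof}
Enlarge the span of $S$ to a subspace of dimension $2m$, and let $\perp$ now refer to this subspace. This can only decrease the norms $\|v^\perp\|$. Given $b$, the plane $\Pi$ spanned by $q$ and $x$ is uniformly distributed. By Lemma \ref{l:plane}(ii), it suffices to bound the probability $\beta$ that $\Pi$ contains a unit vector $v$ with $\|v^\perp\|^2<\theta$.

Choose a unit vector $w\in\Pi$ uniformly. If such a $v$ exists, then $w$ is within angle $\sqrt\theta/d$ of $\pm v$ with probability $2\sqrt\theta/(\pi d)\ge2/(\pi d^{3/2})$. In that case $\|w^\perp\|^2\le y:=\theta(1+1/d)^2$.

On the other hand, $w$ is uniform on $\Omega$, so $\|w^\perp\|^2$ has the beta distribution with parameters $d/2-m$ and $m$. Dropping the factor $(1-u)^{m-1}$ from its density gives
\[\Pr[\|w^\perp\|^2\le y]\le\frac{\Gamma(d/2)}{\Gamma(d/2-m+1)\Gamma(m)}\,y^{d/2-m}\le d^{m-1}\mathrm{e}\,\theta^{d/2-m}\le\mathrm{e}\,d^{2m-1}\theta^{d/2}.\]
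Therefore $\beta\le\frac{\pi\mathrm{e}}2d^{2m+1/2}\theta^{d/2}\le d^{3m}\theta^{d/2}$.
\end{proof}

We will also need the law of the Gram matrix $W$ of a fixed number $j$ of independent points drawn from $\mu$. By \cite[Theorem 5.1.3]{muirhead}, its entries above the diagonal have density
\begin{equation}\label{eq:gram}
Z_{j,d}\,(\det W)^{(d-j-1)/2},\qquad Z_{j,d}=\Theta\big(d^{j(j-1)/4}\big),
\end{equation}
on the set where $W$ is positive definite.

%----------------------------------------------------------------
\section{Radius of queries on the sphere}
Call a query centre {\em typical} if $\cos r(q)\le a$. When $n>d^2$, define $a'\in(0,a)$ by $N(a')=d^2$.

\begin{lemma}\label{l:radius}
For every dataset, the centres that are not typical have measure $o(1)$. If $n>d^2$, then for random $X$ and $q$,
\[\Pr[\cos r(q)<a']\le\exp(-d^{3/2}/3).\]
\end{lemma}
\begin{proof}
By \eqref{eq:cap}, the first measure is at most $n\sigma(a)\le(1-a^2)^{-1/2}/(a\sqrt d)\to0$. The second probability equals $(1-\sigma(a'))^n$, and $n\sigma(a')\ge d^{3/2}/3$.
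\end{proof}

%----------------------------------------------------------------
\section{Statistical learning theory}\label{s:vc}
Since the pivots depend on the data, we need estimates that hold for all pivots at once. For a family $\mathcal A$ of subsets of $\Omega$, let $G(n)$ be the logarithm of the largest number of subsets that $\mathcal A$ cuts out of an $n$-point set. The sets that matter here may have exponentially small measure, so we use the relative form of the Vapnik--Chervonenkis inequality. All our families are semialgebraic, and no questions of measurability arise.

\begin{theorem}[Vapnik--Chervonenkis, see {\cite[Theorem 5.1]{bbl}}]
Put $L=G(2n)+\ln(4n)$. With probability at least $1-2/n$, every $A\in\mathcal A$ satisfies
\[n\mu(A)-|X\cap A|\le2\sqrt{Ln\mu(A)}\quad\text{and}\quad|X\cap A|-n\mu(A)\le2\sqrt{L|X\cap A|}.\]
\end{theorem}

As $2\sqrt{Lu}\le u/2+2L$, these inequalities imply
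\begin{equation}\label{eq:vc}
\tfrac12n\mu(A)-2L\le|X\cap A|\le2n\mu(A)+4L.
\end{equation}

To estimate $G$ we use a consequence of Warren's theorem \cite{goldberg}: $M$ real polynomials of degree at most $\Delta$ in $v$ variables take at most $(8\mathrm{e}\Delta M)^v$ sign patterns in $\{-,0,+\}^M$. The sets of interest are
\[A(P,q)=\{x\in\Omega:\cos\rho_S(q,x)\ge a\text{ for all }S\subset P,\ 1\le|S|\le m\}.\]
If $q$ is typical, no datapoint in $A(P,q)$ is discarded.

\begin{lemma}\label{l:growth}
Let $1\le k\le n$ and $m\le d$. The family of all sets $A(P,q)$ with $1\le|P|\le k$ has $G(2n)=O(kd^3)$.
\end{lemma}
\begin{proof}
Allowing repeated pivots, we describe $(P,q)$ by $(k+1)d$ real variables. Fix $x$ and one of the at most $k^m$ index sets for $S$. Let $g$ be the Gram determinant of $S$. If $g=0$ we may ignore $S$, since a smaller set has the same span.

If $g>0$, then $B(u,v)=g\ip{u^\perp}{v^\perp}$ is a bordered Gram determinant, hence a polynomial of degree at most $2m+2$. Put $H=g(a-\ip qx)+B(q,x)$. By \eqref{eq:rhoS}, the condition $\cos\rho_S(q,x)\ge a$ says that $H\le0$ or $B(q,q)B(x,x)-H^2\ge0$.

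So the trace of $A(P,q)$ on $2n$ given points is determined by the signs of at most $6nk^m$ polynomials of degree at most $4m+4$. Hence $G(2n)=O(kd\cdot m\ln n)=O(kd^3)$.
\end{proof}

%----------------------------------------------------------------
\section{Clusters in a random dataset}\label{s:clusters}
In this section $n^{2/d}\to\lambda\in(1,2)$, so that $\sin r(q)$ is usually close to $\lambda^{-1/2}$. A given pivot $p$ is nearly orthogonal to most query centres. For such a centre it discards, roughly, the points with $|\ip xp|>\lambda^{-1/2}$. We need to know how many datapoints can share a pivot in this way.

For $j\ge2$, the function
\[F_j(\lambda)=\frac{j^j}{(j-1)^{j-1}}\cdot\frac{(\lambda-1)^{j-1}}\lambda\]
is increasing for $\lambda>1$. Let $\kappa_j>1$ be the solution of $F_j(\kappa_j)=1$, and put $\kappa_1=1$. Then
\[\kappa_2=\tfrac43,\quad\kappa_3\approx1.4660,\quad\kappa_4\approx1.5464,\quad\kappa_5\approx1.6019,\quad\kappa_6\approx1.6432.\]
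In particular $\kappa_5<\varphi<\kappa_6$.

\begin{lemma}\label{l:clusters}
Fix $j\ge2$.
\begin{enumerate}
\item[(i)] If $\lambda<\kappa_j$, there is $s<\lambda^{-1/2}$ such that w.h.p.\ only $o(n)$ datapoints belong to a $j$-subset of $X$ that lies in a set of the form $\{x:|\ip xp|\ge s\}$, $p\in\Omega$.
\item[(ii)] If $\lambda>\kappa_j$, there is $s>\lambda^{-1/2}$ such that w.h.p.\ $X$ contains $(1-o(1))n/j$ disjoint $j$-subsets, each lying in a cap of the form $\{x:\ip xp\ge s\}$, $p\in\Omega$.
\end{enumerate}
\end{lemma}

We count configurations by means of \eqref{eq:gram}, as is done in lattice sieving \cite{herold}. To make them disjoint we use the following result. The {\em codegree} of two vertices of a hypergraph is the number of edges containing both.

\begin{theorem}[Pippenger--Spencer \cite{pippenger}, Kahn \cite{kahn}; see {\cite[Theorem 2.4]{kang}}]\label{t:ps}
For all $j$ and $\eps>0$ there is $\delta>0$ with the following property. The edges of any $j$-uniform hypergraph with degrees at most $D$ and codegrees at most $\delta D$ can be partitioned into at most $(1+\eps)D$ matchings.
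\end{theorem}

\begin{proof}[Proof of Lemma \ref{l:clusters}]
The function $\Phi(u)=u\big(\frac{j-u}{j-1}\big)^{j-1}$ decreases on $[1,j]$. We have $1<j/\lambda<j$ and
\[\lambda^{j-1}\Phi(j/\lambda)=F_j(\lambda).\]

(i) Choose $s<\lambda^{-1/2}$ with $js^2>1$ and $\lambda^{j-1}\Phi(js^2)<1$. If $j$ points all satisfy $|\ip xp|\ge s$, then their Gram matrix $W$ has trace $j$ and largest eigenvalue at least $js^2$. The inequality of arithmetic and geometric means, applied to the other eigenvalues, gives $\det W\le\Phi(js^2)$. By \eqref{eq:gram}, the expected number of such $j$-subsets is at most
\[n^j\Phi(js^2)^{d/2}\mathrm{e}^{o(d)}=n\big(\lambda^{j-1}\Phi(js^2)\big)^{d/2}\mathrm{e}^{o(d)}=o(n).\]
Markov's inequality finishes this part.

(ii) Choose $u\in(j/\lambda,j)$ with $\lambda^{j-1}\Phi(u)>1$, and put $c=(u-1)/(j-1)$. Form a hypergraph on $X$ whose edges are the $j$-subsets with all pairwise inner products in $[c,c+1/d]$. If $p$ is the normalized sum of an edge, then $\ip xp=\sqrt{u/j}+O(1/d)$ for each member $x$. Since $\sqrt{u/j}>\lambda^{-1/2}$, it suffices to find an almost perfect matching.

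The $i\times i$ matrix with $1$ on the diagonal and $c$ elsewhere has determinant $g_i=(1-c)^{i-1}(1+(i-1)c)$, and $g_j=\Phi(u)$. The sequence $\ln(\lambda^{i-1}g_i)$ is concave, vanishes at $i=1$, and is positive at $i=j$. Thus
\begin{equation}\label{eq:sub}
\lambda^{i-1}g_i>1\qquad(2\le i\le j).
\end{equation}
By \eqref{eq:gram}, the expected degree of a vertex is $D=n^{j-1}g_j^{d/2}\mathrm{e}^{o(d)}$.

Given $i$ members of a $j$-set, the conditional law of its Gram matrix depends only on the Gram matrix of those members, by rotation invariance. Taking a ratio of two densities \eqref{eq:gram}, we see that the conditional probability of being an edge is at most $(g_j/g_i)^{d/2}\mathrm{e}^{o(d)}$, uniformly in the given points. Let $Y$ count the ordered pairs of edges, possibly equal, that share at least two vertices. By \eqref{eq:sub},
\[\mathrm{E}Y\le\sum_{i=2}^jn^{2j-i}\big(g_j^2/g_i\big)^{d/2}\mathrm{e}^{o(d)}=nD^2\sum_{i=2}^j\big(\lambda^{i-1}g_i\big)^{-d/2}\mathrm{e}^{o(d)}=o(nD^2).\]
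Two $j$-sets sharing exactly one vertex are edges independently of each other, again by rotation invariance. Hence
\[\mathrm{E}\sum_x(\deg x-D)^2\le j\,\mathrm{E}Y,\qquad\mathrm{E}\sum_{x\ne y}\mathrm{codeg}(x,y)^2\le j^2\,\mathrm{E}Y,\]
and w.h.p.\ both sums are $o(nD^2)$. In particular there are $(1+o(1))nD/j$ edges.

Fix $\eps>0$ and take $\delta$ from Theorem \ref{t:ps}. Delete every edge that contains a vertex of degree above $(1+\eps)D$ or a pair of codegree above $\delta D$. For such vertices and pairs,
\[\deg x\le\frac{(1+\eps)(\deg x-D)^2}{\eps^2D},\qquad\mathrm{codeg}(x,y)\le\frac{\mathrm{codeg}(x,y)^2}{\delta D},\]
so only $o(nD)$ edges are deleted. The rest split into at most $(1+\eps)^2D$ matchings. One of these has at least $(1-o(1))(1+\eps)^{-2}n/j$ edges, and $\eps$ is arbitrary.
\end{proof}

%----------------------------------------------------------------
\section{Main results}\label{s:main}
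For $0\le b<a$ put
\[K(b)=\Big(\frac{1-b}{a-b}\Big)^{d/(2m)}.\]
It will turn out that about $K(b)$ pivots are needed to discard the datapoints with $\ip qx<b$, after which about $N(b)$ points remain.

\begin{theorem}\label{t:main}
Assume \eqref{eq:range}, let $1\le m=m_d\le d$, and put
\[T=\max_{0\le b<a}\ \min\left\{\Big(\frac{1-b}{a-b}\Big)^{d/(2m)},\ n(1-b^2)^{d/2}\right\}.\]
Then with high probability
\[d^{-4}\,T\le\opt_m(X)\le d^4\,T.\]
The upper bound is attained by taking the first $k$ datapoints as pivots, for some $k=k(n,d,m)\ge0$.
\end{theorem}

\begin{proof}
On $[0,a)$ the function $K$ increases to infinity, while $N$ decreases from $n$ to $1$. Let $b_*$ be the least $b$ with $K(b)\ge N(b)$. Then $1<T=N(b_*)\le K(b_*)$, and either $T=n$ or $T=K(b_*)$. Moreover,
\begin{equation}\label{eq:minmax}
T\le\max\{K(b),N(b)\}\quad\text{for every }b\in[0,a).
\end{equation}
At $b=a-1/d$ we have $K(b)\le d^{d/(2m)}$ and $N(b)\le\exp(n^{2/d})=O(1)$. As $m\le d$, it follows that $T\le d^{d/(2m)}$. Consequently
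\[\theta:=T^{-2m/d}\in[1/d,1],\qquad\frac{a-b_*}{1-b_*}\le\theta,\]
and the last inequality is an equality if $T<n$.

\medskip\noindent{\em Lower bound.}
The nearest neighbour is never discarded, so every index costs at least $1$. We may therefore assume $T\ge d^4$, which forces $m\le d/8$. Put $k=\lfloor T/d^4\rfloor$. Only indexes with $1\le|P|\le k$ need to be considered. By Lemma \ref{l:growth}, w.h.p.\ \eqref{eq:vc} holds for all the corresponding sets $A(P,q)$, with $L=O(T/d)$. Fix such a dataset and any such $P$.

Let $q,x\sim\mu$ be independent, and condition on $\ip qx=b\ge b_*$. By Lemma \ref{l:prob} and a union bound over $S$, the probability that $x\notin A(P,q)$ is at most
\[k^md^{3m}\theta^{d/2}=(kd^3/T)^m\le1/d.\]
The pairs $(q,x)$ with $\ip qx\ge b_*$ have measure $\sigma(b_*)$. By Lemma \ref{l:radius}, those in which $q$ is not typical make up a fraction $o(1)$ of them. Hence
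\[\int_{q\text{ typical}}\mu(A(P,q))\,d\mu(q)\ge(1-o(1))\,\sigma(b_*).\]
By \eqref{eq:cap}, $n\sigma(b_*)\ge T/(3\sqrt d)$. Now \eqref{eq:vc} gives
\[\cost_m(P)\ge\int_{q\text{ typical}}|X\cap A(P,q)|\,d\mu(q)\ge\frac{(1-o(1))T}{6\sqrt d}-O(T/d)\ge\frac T{d^4}.\]

\medskip\noindent{\em Upper bound.}
If $n\le d^4T$, the linear scan suffices. Assume $n>d^4T$. Then $a'$ is defined and $\theta=(a-b_*)/(1-b_*)$. Define $b'<b_*$ by $(a'-b')/(1-b')=\theta$. We claim that
\begin{equation}\label{eq:bprime}
b'>0\quad\text{and}\quad N(b')\le d^2T.
\end{equation}
Put $a_\tau=1-\tau(1-a)$ and $b_\tau=1-\tau(1-b_*)$. As $\tau$ increases from $1$ to $(1-a')/(1-a)$, the pair $(a_\tau,b_\tau)$ moves from $(a,b_*)$ to $(a',b')$. Along the way,
\[\frac{1-b_\tau^2}{1-b_*^2}=\tau\Big(1-(\tau-1)\frac{1-b_*}{1+b_*}\Big)\le\tau\Big(1-(\tau-1)\frac{1-a}{1+a}\Big)=\frac{1-a_\tau^2}{1-a^2}.\]
So as long as $b_\tau\ge0$, we have $N(b_\tau)\le TN(a_\tau)\le d^2T<N(0)$. Hence $b_\tau$ never reaches $0$, and \eqref{eq:bprime} follows.

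Take the first $k=m\lceil d^2T\rceil<n$ datapoints as pivots, and split them into $m$ equal groups. Let $x$ be one of the other datapoints, and condition on $q$ and $x$ with $\ip qx\le b'$. We choose $S$ by matching pursuit \cite{mallat}, taking one pivot from each group as in sparse regression codes \cite{venkat}.

Put $t=\sqrt{1-T^{-2/d}}$ and $w_0=q-x$. At step $i$, look in the $i$th group for a pivot $p_i$ with $\ip{p_i}{w_{i-1}}>t\|w_{i-1}\|$, and set
\[w_i=w_{i-1}-\ip{p_i}{w_{i-1}}p_i.\]
The $i$th group is independent of $w_{i-1}$, which is almost surely nonzero, and $\sigma(t)\ge1/(3\sqrt d\,T)$. So each step fails with probability at most $\exp(-d^{3/2}/3)$. If all steps succeed, then for $S=\{p_1,\dots,p_m\}$,
\[\|(q-x)^\perp\|^2\le\|w_m\|^2<(1-t^2)^m\|q-x\|^2=\theta\|q-x\|^2.\]
As $\ip qx\le b'$, Lemma \ref{l:plane}(i) gives $\cos\rho_S(q,x)<a'$. Thus $x$ is discarded unless $\cos r(q)<a'$.

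Using Lemma \ref{l:radius}, \eqref{eq:cap} and \eqref{eq:bprime}, we obtain
\[\mathrm{E}\,\cost_m(P)\le2k+n\sigma(b')+n(m+1)\exp(-d^{3/2}/3)=O(d^3T).\]
Markov's inequality completes the proof.
\end{proof}

We now evaluate $T$, first in logarithmic dimension.

\begin{corollary}\label{c:log}
Fix $m$, and let $\lambda_m>1$ be the root of
\[\lambda^{2m}=\lambda^{2m-1}+1,\]
so that $\lambda_1=\varphi$ and $\lambda_2\approx1.3803$. Suppose $n^{2/d}\to\lambda>1$, and put $\bar a=\sqrt{1-1/\lambda}$. Then w.h.p.\ $\opt_m(X)=n^{\gamma+o(1)}$. Here $\gamma=1$ if $\lambda\le\lambda_m$. If $\lambda>\lambda_m$, then
\[\gamma=1+\frac{\ln(1-b^2)}{\ln\lambda}<1,\]
where $b$ is the solution in $(0,\bar a)$ of $(1-b)/(\bar a-b)=\lambda^m(1-b^2)^m$. For $m=1$,
\[b=\tfrac12\Big(\bar a-1+\sqrt{(5\bar a-3)(\bar a+1)}\Big).\]
\end{corollary}
\begin{proof}
We have $d^4=n^{o(1)}$. For fixed $m$, the number $b_*$ depends only on $n^{2/d}$, and does so continuously. We may thus compute it at $n^{2/d}=\lambda$. It vanishes exactly when $\bar a^{-1/m}\ge\lambda$, that is, when $1-1/\lambda\le\lambda^{-2m}$, or $\lambda\le\lambda_m$. Otherwise it solves $K(b)=N(b)$. For $m=1$ this is the quadratic equation $(1+b)(\bar a-b)=1-\bar a^2$.
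\end{proof}

For example, the best ordinary pivot table has $\gamma\approx0.47$ when $d=\log_2n$, and $\gamma\approx0.83$ when $d=2\log_2n$. Next we turn to the range of dimensions of \cite{vp}.

\begin{corollary}\label{c:superlog}
Let $d=\omega(\log n)$ and $d=n^{o(1)}$, and put
\[m_*=\frac{d\,\ln(d/\ln n)}{4\ln n}.\]
Then for any $1\le m=m_d\le d$, with high probability
\[\opt_m(X)=n^{\min\{1,\,m_*/m\}+o(1)}.\]
\end{corollary}
\begin{proof}
Here $a^2\sim2\ln n/d\to0$, so $K(0)=a^{-d/(2m)}=n^{(1+o(1))m_*/m}$, and $T\ge\min\{K(0),n\}$. For fixed $\eps\in(0,1)$ and $b=(1-\eps)a$,
\[K(b)\le(\eps a)^{-d/(2m)}=n^{(1+o(1))m_*/m},\qquad N(b)\le n\mathrm{e}^{-b^2d/2}\le n^{2\eps+o(1)}.\]
Now use \eqref{eq:minmax}, $T\le n$ and $d^4=n^{o(1)}$, and let $\eps\to0$.
\end{proof}

Each of the two assumptions on $d$ has a meaning here. The first makes $m_*\to\infty$, so no inequality on a bounded number of pivots escapes the curse. The second makes $m_*=o(d)$, so the curse is lifted long before the $m$ pivots suffice to locate the query centre.

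Finally we return to order $1$, and find the exact asymptotic cost on the linear side of the threshold.

\begin{theorem}\label{t:stairs}
Suppose $n^{2/d}\to\lambda$ with $1<\lambda<\varphi$. Fix $j\ge1$ and a sequence $n'=n^{1+o(1)}$. The following hold with high probability.
\begin{enumerate}
\item[(a)] If $\lambda<\kappa_{j+1}$, then $\cost^{\rm ad}(P)\ge(1-o(1))n/j$ for every $P\subset\Omega$ with $|P|\le n'$.
\item[(b)] If $\lambda>\kappa_j$, then $\opt_1(X)\le(1+o(1))n/j$.
\item[(c)] $\cost^{\rm ad}(X)\ge(1-o(1))n$.
\end{enumerate}
In particular, if $\kappa_j<\lambda<\kappa_{j+1}$, then $\opt_1(X)/n\to1/j$ in probability.
\end{theorem}

\begin{proof}
(a) Take $s<\lambda^{-1/2}$ from Lemma \ref{l:clusters}(i), applied to subsets of size $j+1$. Since $\lambda<2$, we may increase $s$ within this range so that also $\lambda(1-s^2)<1$. The assumption $\lambda<\varphi$ says that $\lambda\bar a<1$, where $\bar a=\sqrt{1-1/\lambda}=\lim a$. Fix $\eps>0$ so small that $\lambda^{-1/2}-2\eps\ge s$ and that $\theta:=\bar a+\eps$ satisfies $\lambda\theta<1$. Put
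\[E(p,q)=\{x\in\Omega:\ \ip qx\ge-\eps,\ \ |\rho(q,p)-\rho(x,p)|>\arccos a\}.\]

These sets are Boolean combinations of three caps. Caps have VC dimension at most $d+1$, so Sauer's lemma gives $G(2n)=O(d\ln n)=O(d^2)$. By \eqref{eq:vc}, w.h.p.
\[|X\cap E(p,q)|\le2n\mu(E(p,q))+O(d^2)\quad\text{for all }p,q.\]
For $b\ge-\eps$ we have $(a-b)/(1-b)\le(a+\eps)/(1+\eps)\le\theta$. So Lemma \ref{l:prob} gives $\int\mu(E(p,q))\,d\mu(q)\le d^3\theta^{d/2}$ for every $p$. For every $P$ with $|P|\le n'$ we conclude that
\begin{equation}\label{eq:exc}
\sum_{p\in P}\int_{|\ip pq|>\eps}|X\cap E(p,q)|\,d\mu(q)\le n'\big(2nd^3\theta^{d/2}+O(d^2)\sigma(\eps)\big)=o(n),
\end{equation}
because $n'=n\mathrm{e}^{o(d)}$ and the bracket is exponentially small in $d$.

Call a datapoint $x$ {\em exceptional} for $q$ if one of the following holds:
\begin{itemize}
\item $\ip qx<-\eps$;
\item $x\in E(p,q)$ for some $p\in P$ with $|\ip pq|>\eps$;
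\item $x$ is one of the $o(n)$ points of Lemma \ref{l:clusters}(i).
\end{itemize}
Let $e(q)$ be the number of exceptional points. The first kind contributes $n\sigma(\eps)$ to its mean, so \eqref{eq:exc} gives $\int e(q)\,d\mu(q)=o(n)$, uniformly in $P$.

Suppose that $q$ is typical and that $p\in P$ discards a non-exceptional point $x$. Then $x\in E(p,q)$, and so $|\ip pq|\le\eps$. It follows that $|\rho(x,p)-\pi/2|>\arccos a-\arcsin\eps$, whence
\begin{equation}\label{eq:close}
|\ip xp|\ge\sqrt{1-a^2}-\arcsin\eps\ge s.
\end{equation}
Thus each pivot discards at most $j$ non-exceptional points. For every $P'\subset P$,
\[|P'|+|X\setminus C_q(P')|\ge|P'|+\max\{0,\,n-e(q)-j|P'|\}\ge\frac{n-e(q)}j.\]
Integrating over the typical centres proves (a).

(b) For $j=1$ use the linear scan. For $j\ge2$, take $s$ and the subsets from Lemma \ref{l:clusters}(ii), and let the pivots be the centres of the caps. Since $\arccos a'\to\arcsin\lambda^{-1/2}<\arcsin s$, there is a fixed $\eta>0$ with
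\[\arccos\eta-\arccos s>\arccos a'.\]
Hence a pivot $p$ discards its whole subset whenever $\ip pq\le\eta$ and $\cos r(q)\ge a'$. The first condition fails on a set of centres of measure $\sigma(\eta)=o(1)$. By Lemma \ref{l:radius} and Markov's inequality, w.h.p.\ the second also fails only on a set of measure $o(1)$. So we use at most $n/j$ pivots, and on average $o(n)$ datapoints remain.

(c) Repeat the argument for (a) with $P=X$ and $j=5$, which is allowed since $\varphi<\kappa_6$. Declare in addition that $x_i$ is exceptional if $|\ip{x_i}{x_l}|\ge s$ for some $l\ne i$. The expected number of such points is at most
\[2n^2\sigma(s)\le n\big(\lambda(1-s^2)\big)^{d/2}\mathrm{e}^{o(d)}=o(n).\]
By \eqref{eq:close}, the only non-exceptional point that a pivot can now discard is itself. This gives (c).

The last assertion follows from (b) and from (a) with $n'=n$, since an index with more than $n$ pivots costs more than $n$.
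\end{proof}

For ordinary pivot tables in logarithmic dimension the picture is as follows, with endpoints rounded.
\begin{center}
\begin{tabular}{c|c|c}
$\lambda=\lim n^{2/d}$ & $d/\log_2n$ & $\opt_1(X)$\\ \hline
$(1,\kappa_2)$ & above $4.82$ & $\sim n$\\
$(\kappa_2,\kappa_3)$ & $3.62$ to $4.82$ & $\sim n/2$\\
$(\kappa_3,\kappa_4)$ & $3.18$ to $3.62$ & $\sim n/3$\\
$(\kappa_4,\kappa_5)$ & $2.94$ to $3.18$ & $\sim n/4$\\
$(\kappa_5,\varphi)$ & $2.88$ to $2.94$ & $\sim n/5$\\
$(\varphi,\infty)$ & below $2.88$ & $n^{\gamma+o(1)}$, $\gamma<1$
\end{tabular}
\end{center}

%----------------------------------------------------------------
\subsection{Conclusion}
We have located the onset of the curse of dimensionality on the sphere for pivot-based indexes of every order. By Theorem \ref{t:stairs}(c), the threshold for order $1$ stays in place even if the full distance matrix is stored and an oracle picks the best pivots for each query.

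The closest earlier results are the theorem of \cite{vp} and its corrected form in \cite[Theorem 4.1 and Corollary 4.2]{pestov}. They give a cost of $\Omega(n/(d\log n))$ for arbitrary pivots, and of $(1-o(1))n$ for pivots taken from the dataset. They hold for a much wider class of domains than ours, but only for order $1$ and for $d=\omega(\log n)$. The lower bound of \cite{chavez} assumes random pivots, and the upper bound of \cite{farago} concerns fixed dimension (see the discussion in \cite[Sect.~4.1.4]{pestov}). Hetland \cite{hetland20} characterizes the optimal adaptive cost of each instance and computes it in experiments. Recent analyses of the same general kind treat other indexes, namely $k$-d trees \cite{bazzani} and graphs \cite{lu}.

The bounds using several pivots are due to \cite{hetland09,connor16,connor17,thordsen}. Thordsen and Schubert \cite{thordsen} also ask how many pivots are worth their overhead. To our knowledge, no lower bound valid for all choices of pivots was known for these rules, and neither a sharp threshold nor an exact exponent below it was known for any order.

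Our upper bounds count distance computations only. The index still visits every row of its table, so Corollary \ref{c:superlog} says nothing against the curse of dimensionality conjecture for running time or cell probes. The results are also asymptotic, and at practical sizes the factors polynomial in $d$ will matter. We leave open the exponent of the adaptive cost for $\lambda>\varphi$, and the analogue of Theorem \ref{t:main} for the Hamming cube, where formula \eqref{eq:rhoS} no longer gives the best bound.

\end{document}
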